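# Instance-Optimal Compression with Mis-aligned Decoder Side-information, and a Square-Root Law for Linear Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence $\mathbf x$ is to be compressed for a decoder that holds a sequence $\mathbf y$, related to it by insertions, deletions and substitutions. We give a randomized polynomial-time encoder and decoder that need only $(1+o(1))\log(1/P(\mathbf x|\mathbf y))+\operatorname{polylog}n$ bits for every individual pair of sequences of length at most $n$. Here $P$ is any memoryless edit channel with parameters bounded away from one, and the probability is summed over all alignments. The encoder is told the message length, but sees neither $\mathbf y$ nor the channel. For arbitrary finite-state models of polynomial size, known only to the decoder, a linear encoder attains the same leading term once the message is longer than $\sqrt n\operatorname{polylog}n$. Assuming that decoding random linear codes is exponentially hard, this threshold is sharp for linear encoders, up to the polylogarithmic factor.

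## I. Introduction

Ma, Ramchandran and Tse [1], [2] observed that describing an edited file is cheaper than describing the edits. Many edit patterns produce the same file, and the choice among them, which they call "nature's secret", need not be sent. In [2] they gave an algorithm that realizes this saving for iid sequences with small edit probabilities, provided that the encoder sees the side-information. They asked for an algorithm that works when only the decoder sees it.

This paper asks whether the saving can be realized efficiently for *every* pair of files, by an encoder that knows nothing about the other file or the edit process. For example, let

$$\mathbf y=(0,0,0,1,1,0),\qquad \mathbf x=(0,0,1,0).$$

Six of the fifteen ways to delete two bits of $\mathbf y$ give $\mathbf x$, so the ideal length is $\log(15/6)$ rather than $\log 15$. In general, if $\mathbf x$ arises from $k$ deletions and occurs $\binom{\mathbf y}{\mathbf x}$ times as a subsequence of $\mathbf y$, the ideal length is

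$$\log\binom{|\mathbf y|}{k}-\log\binom{\mathbf y}{\mathbf x}. \tag{1}$$

The second term is nature's secret for this pair, and it can cancel almost all of the first. If $\mathbf y$ has length $n$ and $n^{1/4}$ runs, and $\sqrt n$ random bits are deleted, the first term is $\Theta(\sqrt n\log n)$ while (1) is typically $O(n^{1/4}\log n)$.

Random binning [3] attains the ideal length, but is decoded by exhaustive search. The universal compressor of [4] has an efficient encoder but no efficient decoder. The algorithms of [2], [5] need both files at the encoder. Efficient one-way document exchange [6]–[8] reaches $O(k\log(n/k))$ bits for $k$ edits, a bound that ignores the second term of (1). Polar codes handle known hidden Markov sources [9], families of stationary sources [10] and the deletion channel [11]. Those results concern rates, so they say little when the information to be sent is much smaller than $n$.

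Let $H=\log(1/P(\mathbf x|\mathbf y))$. We prove the following.

1. For every memoryless edit channel with parameters bounded away from one, and every pair $(\mathbf x,\mathbf y)$, a message of $(1+o(1))H+\operatorname{polylog}n$ bits suffices (Theorem 4). In particular, (1) is attained in this sense when $k\le|\mathbf y|/2$.
2. For a general finite-state edit process, a similar bound holds if the probability is carried by alignments with at most $K$ edited zones. The additive term is then $\sqrt K\operatorname{polylog}n$ (Theorem 3).
3. Linear encoders that serve all finite-state models obey a square-root law. They attain $(1+o(1))H$ when $H\ge\sqrt n\operatorname{polylog}n$ (Theorem 1). Under a standard hardness assumption they cannot do so when $\log n\ll H\ll\sqrt n$. If also $H=n^{o(1)}$, they cannot even attain $O(H)$ (Theorem 2).

There are three ideas behind the algorithms. First, random delays spread the information evenly over time, although the encoder does not know where it lies. Second, both files are cut at content-defined points into blocks with short Lempel–Ziv descriptions. Third, the decoder learns which blocks correspond from a small sample, and sums over all alignments inside each block.

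Our innermost code adapts the polar staircase of Hassani and Urbanke [12], with a random permutation as in [13]. Consistent cutting into compressible blocks is due to Bhattacharya and Koucký [14]. We use a simpler construction, analyzed through the relation between substring counts and Lempel–Ziv size from [15].

Section II sets up the problem. Section III treats the case of high information and the limits of linear encoders. Section IV treats the general case. The proofs are in the appendices.

*Notation:* Logarithms are binary, $h_2$ is the binary entropy function, and $|\mathbf u|$ is the length of $\mathbf u$. A sequence is *constant* if all its symbols are equal. The empty sequence is constant.

## II. Problem Setup

Both ends know $n\ge2$, a message length $m$ and a rational $\epsilon\in(0,1/2]$. The sequences $\mathbf x,\mathbf y$ have length at most $n$. The encoder sees only $\mathbf x$ and sends at most $m$ bits. The decoder sees the message, $\mathbf y$ and a model, which may depend on $\mathbf y$ in any way. The sequences and the model are fixed in advance, and probabilities of error refer to the coins of the algorithms. *Efficient* means that the running time is bounded by a fixed polynomial in $n$, independent of $\epsilon$.

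A *model* is a directed acyclic graph with a start node and a final node. Each edge has a probability and emits $0$, $1$ or nothing. The probabilities leaving a node sum to at most one. We allow $n^3$ nodes and edges, and rational probabilities of $n^3$ bits; other polynomial sizes are covered by increasing $n$. The weight of a path is the product of its edge probabilities.

Let $P_{ab}(\mathbf u)$ be the total weight of the paths from $a$ to $b$ that emit $\mathbf u$, so that $\sum_{\mathbf u}P_{ab}(\mathbf u)\le1$. For the start and final nodes we write $P(\mathbf u)$. Thus $P(\mathbf x)$ plays the role of $P(\mathbf x|\mathbf y)$.

A model also names distinct *home nodes* $\eta_0,\dots,\eta_{|\mathbf y|}$, which may be isolated. An edge from $\eta_{j-1}$ to $\eta_j$ that emits $y_j$ is a *copy edge*. A start-to-final path that emits $\mathbf x$ has *at most $K$ zones* if

$$\mathbf x=\mathbf u_0\mathbf v_1\mathbf u_1\cdots\mathbf v_K\mathbf u_K,\qquad \mathbf y=\mathbf u_0\mathbf v'_1\mathbf u_1\cdots\mathbf v'_K\mathbf u_K, \tag{2}$$

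where all $\mathbf v_j,\mathbf v'_j$ are constant, and the path emits each $\mathbf u_j$ along the copy edges of the corresponding part of $\mathbf y$. Any number of deletions within one run thus form a single zone. Let $P_K(\mathbf x)$ be the total weight of these paths. Since the $\mathbf u_j$ may be empty, $P_n(\mathbf x)=P(\mathbf x)$.

The benchmark $\log(1/P(\mathbf x))$ cannot be improved. Suppose that $\mathbf X\sim P$ and that some $m_0$-bit code has error probability $\delta$. Its encoder may know $\mathbf y$ and the model, and both ends may have unlimited time. For fixed coins the decoder has at most $2^{m_0}$ outputs, so

$$\Pr[\log(1/P(\mathbf X))>m_0+t]\le\delta+2^{-t}\qquad(t>0). \tag{3}$$

*Conventions.* Let $L=\lceil\log n\rceil$, and let $g$ be the least power of two with $g\ge C_0L/\epsilon$. The absolute constant $C_0$ is chosen large, and constants in $O(\cdot)$ do not depend on it. A probability is *negligible* if it is at most $n^{O(1)}2^{-g}$. In the achievability proofs we assume $g^c\le m\le n$ for a large constant $c$. If $m>n$, then $\mathbf x$ is sent uncompressed. If $m<g^c$, the theorems assert nothing once their constant $C$ is large enough.

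We use two standard tools.

First, let $Z$ be a sum of $t$-wise independent terms in $[0,\Lambda]$, with mean $\mu$ and with $t\ge4$ even. For $\Lambda=1$, Lemma 2.3 of [16] states that $\Pr[|Z-\mu|\ge a]\le8((t\mu+t^2)/a^2)^{t/2}$. By scaling,

$$\Pr\big[|Z-\mu|\ge\mu/g+2\Lambda tg\big]\le8\cdot2^{-t}. \tag{4}$$

We draw $t$-wise independent values from a random polynomial of degree less than $t$ over $\mathrm{GF}(2^g)$.

Second, for a vector of at most $n$ symbols of $\mathrm{GF}(2^g)$, a Reed–Solomon syndrome of $a+2b$ symbols efficiently corrects $a$ erasures and $b$ errors.

## III. Algorithm for the High-Information Case

### A. Algorithm for arrays

We begin with a problem that has no mis-alignment. An *array* consists of $N\le n$ rows $\mathbf z_i\in\{0,1\}^\ell$, where $\ell\le n$. The decoder has a distribution $Q_i$ for each row, and can efficiently compute the probability of any prefix. The *cost* of the array is $\sum_i\log(1/Q_i(\mathbf z_i))$. The encoder knows only the rows and a *budget* $B$, which the decoder also knows.

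The encoder has three stages, whose parameters are given in Appendix A.

1. *Spreading:* Delay each row by a random amount and read the array by diagonals. Each diagonal then carries at most about its proportional share of the cost.
2. *Condensing:* Hash the bits of a diagonal into buckets, and replace each bucket by its Hamming syndrome. The syndromes form a small array, which is spread again.
3. *Polar coding:* Permute each resulting diagonal at random, apply polar transforms, and send Reed–Solomon syndromes of the transformed bits.

The decoder recovers the diagonals in order. It predicts each bit from the part of its row that is already known.

### B. Performance of the algorithm

**Proposition 1.** For $B\le n$, the array code is efficient and sends $(1+O(1/g))B+\ell g^{O(1)}$ bits. It uses a shared seed of $g^{O(1)}$ bits, and is linear over $\mathrm{GF}(2)$ for each seed. Every array of cost at most $B$ is recovered except with negligible probability.

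A *linear scheme* sends $A\mathbf x$ for $\mathbf x\in\{0,1\}^n$, where the binary $m\times n$ matrix $A$ is determined by a shared random seed and does not depend on the model. It has *threshold* $H$ and *error* $\delta$ if, for every model and every $\mathbf x$ with $P(\mathbf x)\ge2^{-H}$, the decoder fails with probability at most $\delta$.

**Theorem 1.** There is an absolute constant $C$ such that, for $m\ge\sqrt n\,(\epsilon^{-1}\log n)^C$, there is an efficient linear scheme with threshold $(1-\epsilon)m$ and error $1/n$.

Both statements are proved in Appendix A. The square root comes from a balance. If $\mathbf x$ is cut into rows of length $\ell$, the unknown states at the cuts cost about $n/\ell$ bits, and the incomplete diagonals cost about $\ell$ bits.

### C. Comparison to all other linear encoders

This balance is not peculiar to our construction. We use the usual exponential hardness assumption for learning parity with noise from linearly many samples. The known algorithms for this problem, such as information-set decoding [17] and its refinements, take exponential time.

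**Assumption 1.** For each $\tau\in(0,1/2)$ there is $c_\tau>0$ such that the following holds for all large $m$. Let $G\in\{0,1\}^{m\times6m}$ and $\mathbf w\in\{0,1\}^m$ be uniform, and let $\mathbf e$ be iid Bernoulli$(\tau)$. No randomized circuit of size $2^{c_\tau m}$ finds $\mathbf e$ from $(G,\mathbf wG+\mathbf e)$ with probability $2^{-c_\tau m}$ or more.

**Theorem 2.** Under Assumption 1 there is $\epsilon_0>0$ with the following property. Consider linear schemes with an efficient decoder, threshold $H$ and error $\epsilon_0$, along any sequence with $m\to\infty$ and $\log n=o(m)$.

(a) If $n\ge6m^2$, then eventually $H<(1-\epsilon_0)m$.

(b) For every $\kappa>0$ there is $J_0$ such that, if $n\ge m^{J_0}$, then eventually $H<\kappa m$.

The proof is in Appendix B. The hard model is a simple burst process, in which each of $6m$ segments of a random $\mathbf y$ is overwritten by zeros with probability $\tau$. A universal encoder must allow for all the information being in a single segment. It therefore has nearly full rank on each segment. This mixes the segments so thoroughly that finding the overwritten ones amounts to decoding a random code.

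*Remark 1.* A connection with learning parity with noise also appears in [9], where the difficulty is that the source is unknown. In Theorem 2 the decoder knows the model exactly.

## IV. Algorithm for the General Case

A nonlinear encoder can replace the length $n$ in Theorem 1 by the number of zones.

### A. Algorithm for insertions, deletions and substitutions

Let $s\ge4$ be the largest power of two not exceeding $m/g^{c_3}$, for a large constant $c_3$. Put

$$\ell=g^3s(2L+4),\qquad\Delta=4g^3s,\qquad H'=(1+3/g)\big((1-\epsilon)m+gs\big).$$

The encoder has four stages.

1. *Cutting:* Choose a random $\xi\in\mathrm{GF}(2^g)$ and, for $2\le j\le L$, a random polynomial $f_j$ of degree less than $g$. Regard a string $\mathbf w$ of length $2^j$ as a polynomial with binary coefficients. Call it *marked* if it is not a constant sequence and the first $j+\log s$ bits of $f_j(\mathbf w(\xi))$ vanish. Cut $\mathbf x$ just before each occurrence of a marked string. This gives nonempty blocks $\mathbf x_1,\dots,\mathbf x_N$.

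2. *Describing the blocks:* Append an end symbol $\#$ to each block and parse it from the left, as in [18]. Each phrase is the shortest string with no occurrence that starts earlier in the block. Describe a phrase by a word of $2L+4$ bits, which gives its last symbol and the leftmost earlier position and length of the rest. Pad with zero words to get a row $\mathbf z_i$ of $\ell$ bits. Give up if a block has more than $g^3s$ phrases.

3. *Sampling:* For $j=0,\dots,L$, independently choose a set $S_j$ of rows. Each row is included with probability $\rho_j=2^{j-L}/g$, and these choices are $2gs$-wise independent. Send the rows in $S_j$ by the array code, with budget $B_j=2\rho_jm+12\Delta+6g^2\ell$.

4. *Sending the rows:* Send all rows by the array code, with budget $H'+3g\Delta$.

The message also contains $N$ and all seeds, so no shared randomness is needed.

The decoder first converts the model into distributions on rows. Fix nodes $a,b$. Let $P^+(\mathbf p)$ be the sum of $P_{ab}(\mathbf u)$ over all $\mathbf u$ for which $\mathbf u\#$ begins with $\mathbf p$. This is computed by dynamic programming.

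A distribution $R_{ab}$ on rows is now defined word by word. After words that describe $\mathbf p$, the word of a possible next phrase $\mathbf f$ gets probability $P^+(\mathbf{pf})/P^+(\mathbf p)$, or zero if this is undefined. The possible next phrases form a prefix-free set, so these numbers sum to at most one. The remaining probability goes to the zero word. Since there are only $O(n^2)$ words, prefix probabilities of $R_{ab}$ are efficiently computable. By telescoping,

$$R_{ab}(\mathbf z_i)\ge P_{ab}(\mathbf x_i). \tag{5}$$

Let $\bar R$ be the average of $R_{ab}$ over all pairs of nodes, and put

$$Q_{ab}=(1-2/n)R_{ab}+(\bar R+2^{-\ell})/n.$$

The decoder cuts $\mathbf y$ by the rule of stage 1, where a cut at position $b$ follows the $b$-th symbol. The *successor* of $\eta_b$ is $\eta_{b'}$, where $b'$ is the first cut of $\mathbf y$ after $b$. If there is no such cut, or the node is not a home node, its successor is the final node.

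A *route* is a sequence of nodes $\theta=(\theta_0,\dots,\theta_N)$ that begins at the start node. It *jumps* at $i$ if $\theta_i$ is not the successor of $\theta_{i-1}$. Let $\Theta$ be the set of routes with at most $s$ jumps. A route assigns the distribution $Q_{\theta_{i-1}\theta_i}$ to row $i$, with costs

$$\lambda_i(\theta)=\log\big(1/Q_{\theta_{i-1}\theta_i}(\mathbf z_i)\big),\qquad\lambda(\theta)=\sum_i\lambda_i(\theta).$$

The decoder has two stages.

1. *Learning a route:* Start from any fixed route $\theta^{-1}$. For $j=0,\dots,L$, decode $S_j$ using the distributions of $\theta^{j-1}$. Then find $\theta^j\in\Theta$ that minimizes $\sum_{i\in S_j}\lambda_i(\theta)$, by dynamic programming over the row, the node and the number of jumps.
2. *Reconstruction:* Decode all rows using $\theta^L$, and expand them into $\mathbf x$.

### B. Performance analysis

**Theorem 3.** The algorithm is efficient and sends at most $m$ bits. There is an absolute constant $C$ such that, for all $\mathbf x,\mathbf y$, every model and every $K$ with $\log(1/P_K(\mathbf x))\le(1-\epsilon)m$, the probability of error is at most

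$$\frac{K+m}{m^2}\Big(\frac{\log n}{\epsilon}\Big)^C.$$

The proof is in Appendix C. Up to powers of $g$, the long rows waste $s$ bits, and the edits disturb $K/s$ cuts. Both losses are small compared with $m$ when $K\ll m^2$. Neither end needs to know $K$.

For memoryless channels the restriction on $K$ disappears. A *memoryless edit channel* acts on $\mathbf y$ as follows, with all choices independent.

- Before each symbol, and after the last one, it inserts $j$ bits with probability $(1-\iota)\iota^j$. The inserted bits are Bernoulli$(p)$.
- It flips each symbol $b$ of $\mathbf y$ with probability $q_b$.
- It deletes each symbol of $\mathbf y$ with probability $d$.

The channel is *$\beta$-regular* if $\iota,d,q_0,q_1,p,1-p$ are all at most $1-\beta$. The parameters are rationals of $O(n)$ bits. They may depend on $n$, and $\iota,d,q_0,q_1$ may tend to zero or equal zero.

In the model of this channel, a node records the number $j$ of symbols of $\mathbf y$ consumed and the number, up to $n$, of insertions since then. The node with no such insertions is $\eta_j$.

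**Theorem 4.** For every $\beta>0$ there is $C_\beta$ such that the following holds for every $\beta$-regular channel and all $\mathbf x,\mathbf y$. If $\log(1/P(\mathbf x|\mathbf y))\le(1-\epsilon)m-1$, then the probability of error is at most $C_\beta(\epsilon^{-1}\log n)^C/m$.

The proof is in Appendix D. The number of edits may be far larger than $m$. The point is that most of the probability of $\mathbf x$ still comes from paths with $O(m)$ zones.

*Remark 2.* Let $\alpha=1/(2C)$ and $m\ge(2\log n)^{2/\alpha}$, and take $\epsilon$ of order $m^{-\alpha}\log n$. Every $\mathbf x$ with $\log(1/P(\mathbf x|\mathbf y))\le m-O(m^{1-\alpha}\log n)$ is then decoded, with error $O_\beta(m^{-1/2})$. By (3), for each fixed $\mathbf y$ this length is within a factor $1+o(1)$ and an additive $\operatorname{polylog}n$ of that of any code with essentially the same error, even one whose encoder sees $\mathbf y$.

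*Remark 3.* For $k\le|\mathbf y|/2$ deletions, send $|\mathbf x|$ as well, and let the decoder use the pure deletion channel with $d=k/|\mathbf y|$. This channel makes exactly $k$ deletions with probability at least $1/(n+1)$. Hence $\log(1/P(\mathbf x|\mathbf y))$ exceeds (1) by at most $\log(n+1)$. Nature's secret is therefore saved for every such pair.

*Remark 4.* For the source of [2] and the bursty deletions of [1], with rational parameters, the law of $\mathbf X$ given $\mathbf Y=\mathbf y$ is a model of polynomial size. It is the alignment trellis, normalized by its backward probabilities. Theorem 3 with $K=n$ and (3) show that every rate above the optimal one is achieved efficiently with decoder-only side-information. This answers the question in Remark 2 of [2].

## V. Concluding Remarks

For regular memoryless edit channels, one efficient encoder attains the ideal length of every individual pair of files, up to a factor $1+o(1)$ and a polylogarithmic term. For general finite-state models, linear encoders attain it above $\sqrt n$ and, under Assumption 1, fail below. The exponent $C$ is large, and the algorithm is not meant to be practical as it stands.

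Two questions remain open: (1) whether the additive term in Theorem 4 can be reduced to $O(\log n)$, and (2) whether a nonlinear encoder can serve all models when $K\gg m^2$. Theorem 2 does not cover nonlinear encoders.

## Appendix A: Proof of Proposition 1 and Theorem 1

We use the following fact on polar codes [19], from [20, Remark 4 and Section IV]. There is an absolute integer $c_0\ge2$ with this property. For every $\gamma\le1/2$, every power of two $r\ge\gamma^{-c_0}$, and every binary-input symmetric channel of capacity $I$, at least $r(I-\gamma)$ of the $r$ synthetic channels have Bhattacharyya parameter at most $r^{-4}$.

Apply this to the channel $b\mapsto(b\oplus Z,Y)$. Let $(Z_i,Y_i)_{i\le r}$ be iid, and let $\mathbf U$ be the polar transform of $\mathbf Z$. Then for all but $r(H(Z|Y)+\gamma)$ indices $i$, the most likely value of $U_i$ given $U_1,\dots,U_{i-1}$ and $\mathbf Y$ is wrong with probability at most $r^{-4}$. This *guess* is efficiently computable.

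Call an array with $\ell=1$ a *column*. All codes below are linear for each seed and fail with negligible probability. We prove three claims.

(i) There is a constant $c_1\ge6$ such that a column with $N$ rows, where $N\ge g^{c_1}$ is a power of two, can be sent with $B+O(N/g^5)$ bits and a seed of $N^{O(1)}$ bits.

(ii) For any power of two $T\le n$, sending an array reduces to sending fewer than $T+\ell$ columns with the same number of rows, each with budget $B_T=(1+1/g)B/T+3g^3$.

(iii) If $g^{c_1}\le B\le3g^{c_1}$, any column can be sent with $(1+O(1/g))B$ bits and a seed of $g^{O(1)}$ bits.

*Proof of (i).* We may assume $B\le N$, since otherwise the column is sent uncompressed. Put $\gamma=g^{-5}$, $r=\gamma^{-c_0}$ and $c_1=60c_0$, so that $N\ge r^{12}$.

The decoder quantizes its predictions to $a_i=\lfloor Q_i(1)/\gamma\rfloor$. Define $\tilde Q(1|a)=(a+1)\gamma/(1+\gamma)$ and $\tilde Q(0|a)=1-\tilde Q(1|a)$. Then $\tilde Q(z|a_i)\ge Q_i(z)/(1+\gamma)$ for both values of $z$. Let $p$ be the empirical law of the pairs $(z_i,a_i)$, viewed as a law of $(Z,Y)$. Gibbs' inequality gives $H_p(Z|Y)\le B/N+2\gamma$.

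The encoder sends the bits at $\gamma N$ independent uniform positions. From these the decoder forms an empirical law $p'$. There are at most $r$ possible pairs. By Hoeffding's inequality, each frequency is correct to within $r^{-5}$, except with negligible probability. Thus $\|p-p'\|_1\le r^{-4}$, and continuity of entropy gives $H_{p'}(Z|Y)\le B/N+3\gamma$.

By simulating $p'$, the decoder finds a set $F$ of indices. It contains every index whose guess errs with probability above $2r^{-4}$, and none whose guess errs with probability at most $r^{-4}$. Hence $|F|\le r(B/N+4\gamma)$.

An independent random permutation splits the column into groups of $r$ bits, and the encoder applies the polar transform to each group. Call a group *bad* if some guess at an index outside $F$ is wrong when it is given the true earlier bits. The law of the pairs in a group is within total variation $r^2/N+r^{-3}$ of $r$ independent draws from $p'$. A group is therefore bad with probability at most $4r^{-3}$. A transposition changes the number of bad groups by at most two. By Azuma's inequality for permutations, this number exceeds $5N/r^4$ with probability $\exp(-\Omega(N/r^8))$, which is negligible.

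Stack the transformed groups, $g$ at a time, into rows of $r$ symbols of $\mathrm{GF}(2^g)$. Give each of the delays $1,\dots,r^2$ to $D=N/(r^3g)$ of these rows. Symbol $i$ of a row with delay $t$ lies on diagonal $i+t$.

Suppose that the earlier diagonals are known. On the current one, the decoder erases the at most $D|F|$ symbols with index in $F$, and guesses the others with at most $5N/r^4$ errors. A syndrome of $\lceil Dr(B/N+4\gamma)+10N/r^4\rceil$ symbols corrects the diagonal. There are fewer than $r^2+r$ diagonals, so the total length is at most

$$\gamma N+(1+1/r)\big(B+4\gamma N+10gN/r^2+gr^2\big)=B+O(\gamma N).$$

*Proof of (ii).* Give the rows $g$-wise independent uniform delays in $\{1,\dots,T\}$. The decoder takes the conditional probability $q$ of a bit given the earlier bits of its row, and replaces it by $(1-2/n^2)q+1/n^2$. The costs of the true bits are now fixed numbers in $[0,g]$, with sum at most $B+4$.

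Each row puts at most one bit on a given diagonal. The cost of that diagonal is thus a sum of $g$-wise independent terms, with mean at most $(B+4)/T$. By (4), every diagonal costs at most $B_T$, except with negligible probability.

Complete each diagonal to a column by adding zeros known to the decoder, and decode the columns in order. Once the delays are fixed, the true columns and their predictions are fixed. By a union bound, one seed of the column code, independent of the delays, serves all of them.

*Proof of (iii).* Call a bit a *surprise* if it differs from the decoder's most likely value. A surprise costs at least one bit, so there are at most $B$ of them. Hash the positions $1,\dots,N$ into $M$ buckets, $\lceil B\rceil$-wise independently, where $M$ is a power of two in $[Bg^2,2Bg^2)$.

The *Hamming syndrome* of a bucket is the exclusive-or of the $(L+1)$-bit indices of its ones. These syndromes form an array with $M$ rows. The decoder computes the law of each row under independent bits with laws $Q_i$, by dynamic programming. The true syndrome is at least as probable as the true contents of the bucket, so this array costs at most $B$. By (ii) with $T=g^2$, and then (i), it can be sent with

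$$(g^2+g)\big(B_T+O(M/g^5)\big)=(1+O(1/g))B$$

bits.

In each bucket, the decoder compares the syndrome with that of its most likely values, and flips the bit named by the difference, if there is one. This is correct when the bucket holds at most one surprise. A bucket with $j\ge2$ surprises causes at most $j+1\le3(j-1)$ errors.

Each surprise falls into a bucket that holds an earlier one with conditional probability at most $g^{-2}$. By Chernoff's bound, at most $2B/g^2$ do so, except with negligible probability. At most $6B/g^2$ errors then remain, and a Reed–Solomon syndrome of $O(B/g)$ bits removes them.

*Proof of Proposition 1.* Raise $B$ to $g^{c_1}$ if it is smaller. Choose a power of two $T$ with $g^{c_1}\le B/T<2g^{c_1}$. By (ii) and (iii), the length is at most $(T+\ell)(1+O(1/g))B/T$, as required. ∎

*Proof of Theorem 1.* Let $\ell=\lceil\sqrt n\rceil$. Split $\mathbf x$ into $\ell$ pieces of fixed lengths at most $\ell$, and pad them with zeros. Give each candidate $\mathbf u$ for a piece the average of $P_{ab}(\mathbf u)$ over all pairs of nodes. Any remaining probability goes to the zero row.

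Every path that emits $\mathbf x$ splits into paths that emit the pieces, and there are at most $n^6$ pairs of nodes. The cost is therefore at most $\log(1/P(\mathbf x))+6L\ell$. Proposition 1 gives length $(1-\epsilon)m+O(m/g)+\ell g^{O(1)}$, which is at most $m$ for large $C_0$ and $C$. ∎

## Appendix B: Proof of Theorem 2

Suppose that the conclusion fails for infinitely many $m$. Lower the threshold to $H=\lfloor(1-\epsilon_0)m\rfloor$ in case (a), and to $H=\lfloor\kappa m\rfloor$ in case (b), where we may take $\kappa\le1$. Put $N=6m$. Fix a rational $\tau\in(0,1/2)$ with $6h_2(\tau)<1/2$ in case (a), and with $6h_2(\tau)<\kappa$ in case (b).

In case (a) take $J=1$. This case defines $\epsilon_0=\min(1/10,c_\tau/30)$. In case (b) take $J=\lceil7/c_\tau\rceil$ and $J_0=J+2$. In both cases $N^JH\le n$ for large $m$. We construct a circuit that contradicts Assumption 1.

*Step (i): A scale at which the rank is stable.* For $0\le j\le J$, divide the first $N^JH$ coordinates into $N^j$ equal intervals, said to have depth $j$. Let $r_j$ be the expected rank of the columns of $A$ in a uniformly chosen interval of depth $j$. Then $r_0\le m$.

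Consider the model that is uniform on one interval of depth $J$ and zero elsewhere. If $A$ has rank less than $H$ on that interval, the decoder fails on at least half of the inputs on average. Hence $r_J\ge(1-2\epsilon_0)H$. It follows that some $j<J$ has $r_j-r_{j+1}\le\sigma$, where $\sigma=3\epsilon_0m+1$ in case (a) and $\sigma=m/J$ in case (b).

For an interval of depth $j$, let $\mathbf y$ be uniform on that interval and zero elsewhere. Let $\mathbf y_1,\dots,\mathbf y_N$ be its parts on the subintervals of depth $j+1$. Draw $\mathbf e$ iid Bernoulli$(\tau)$, and obtain $\mathbf x$ by overwriting $\mathbf y_i$ with zeros whenever $e_i=1$. Given $\mathbf y$, this is a model with $O(n)$ nodes. By the law of large numbers, $P(\mathbf x)\ge2^{-H}$ with probability $1-o(1)$. The decoder therefore errs with probability at most $\epsilon_0+o(1)$.

Let $V$ and $V_i$ be the spans of the columns of $A$ in the interval and in its $i$-th subinterval. By Markov's inequality, we can fix the seed and the interval so that the decoder succeeds with probability at least $1/2$ and

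$$\frac1N\sum_i(\dim V-\dim V_i)\le3\sigma.$$

Let $b_i$ be the image of $\mathbf y_i$ under $A$. Then $b=(b_i)$ has the uniform law $\nu$ on $\prod_iV_i$, and $A\mathbf x=A\mathbf y+\sum_ie_ib_i$.

*Step (ii): A subspace in which the segments mix.* As in the construction of a Harder–Narasimhan filtration, choose a subspace $W\subseteq V$ that maximizes

$$\psi(W)=\sum_i\dim(V_i\cap W)-\tfrac N2\dim W.$$

Put $W_i=V_i\cap W$. We have

$$\tfrac N2\dim W\ge\psi(W)\ge\psi(V)\ge\tfrac N2\dim V-3N\sigma,$$

so $W$ has codimension at most $6\sigma$ in $V$. If $W'\subseteq W$ has codimension $\rho$ in $W$, then $\psi(W')\le\psi(W)$ gives

$$\sum_i\big(\dim W_i-\dim(W_i\cap W')\big)\ge3m\rho. \tag{6}$$

Fix a linear projection $\pi$ of $V$ onto $W$. The seed, the matrix $A$, the interval and $\pi$ are wired into the circuit.

*Step (iii): Planting a random code.* Given $G$, the circuit uses Gaussian elimination to draw $b$ uniformly from $\prod_iV_i$ subject to

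$$\sum_iG_{ti}\,\pi(b_i)=0\qquad(t=1,\dots,m). \tag{7}$$

We show that, for uniform $G$, the law of $b$ is within total variation $2^{2-m}$ of $\nu$.

Call $G$ *good* if the map $(w_i)\mapsto(\sum_iG_{ti}w_i)_{t\le m}$ from $\prod_iW_i$ to $W^m$ is onto. If it is not, there are linear functionals $u_1,\dots,u_m$ on $W$, not all zero, such that $\sum_tG_{ti}u_t$ vanishes on $W_i$ for every $i$.

Fix a tuple of functionals of rank $\rho\ge1$, with common kernel $W'$. The combinations $\sum_tG_{ti}u_t$ are independent over $i$ and uniform in the span of the tuple. By (6), they all vanish on their subspaces with probability at most $2^{-3m\rho}$. There are at most $2^{2m\rho}$ tuples of rank $\rho$. Summing over $\rho$ shows that $G$ is good except with probability $2^{1-m}$.

For good $G$, condition (7) has $\nu$-probability exactly $|W|^{-m}$. Let $\rho(b)$ be the codimension in $W$ of the span of the $\pi(b_i)$. For fixed $b$, a uniform $G$ satisfies (7) with probability $|W|^{-m}2^{m\rho(b)}$. Therefore

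$$\Pr[G\text{ is good and }b\text{ is drawn}]\le\nu(b)\,2^{m\rho(b)}. \tag{8}$$

Under $\nu$, the vector $\pi(b_i)$ is uniform on a subspace that contains $W_i$. By (6), all the $\pi(b_i)$ lie in a given $W'$ of codimension $\rho$ with probability at most $2^{-3m\rho}$. There are at most $2^{m\rho}$ such subspaces. Hence the sum of (8) over all $b$ with $\rho(b)\ge1$ is at most $2^{1-m}$.

The event that $G$ is good and $\rho(b)=0$ thus has probability at least $1-2^{2-m}$. On this event, (8) says that the law of $b$ is dominated by $\nu$. This proves the bound on the total variation.

*Step (iv): Finding the noise.* The circuit draws each $\mathbf y_i$ uniformly among the preimages of $b_i$. Since $\mathbf e$ is independent of $G$, the pair $(\mathbf y,\mathbf e)$ is within total variation $2^{2-m}$ of its law in step (i).

Let $\mathbf z=\mathbf wG+\mathbf e$ be the received word. By (7),

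$$\sum_iz_i\,\pi(b_i)=\pi\Big(\sum_ie_ib_i\Big).$$

The circuit guesses the component of $\sum_ie_ib_i$ in $\ker\pi$ uniformly. Whatever the other random choices were, the guess is right with probability at least $2^{-6\sigma}$. It then forms $A\mathbf x$ and runs the decoder on the model given by $\mathbf y$. The output $\mathbf x$ determines $\mathbf e$ unless some $\mathbf y_i$ is zero, which has probability $o(1)$.

For large $m$, the success probability is at least $2^{-6\sigma}/3\ge2^{-c_\tau m}$. The size of the circuit is $n^{O(1)}=2^{o(m)}$. This contradicts Assumption 1. ∎

## Appendix C: Proof of Theorem 3

The case of empty $\mathbf x$ is trivial. A route is determined by the positions and targets of its jumps, so $|\Theta|\le(n^4+1)^s\le2^{5Ls}$. We prove three claims.

(i) Except with negligible probability, every block has at most $g^3s$ phrases.

(ii) Except with further probability $32KL/s^2$, some $\theta^*\in\Theta$ has $\lambda(\theta^*)\le(1-\epsilon)m+gs$.

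(iii) Given (i) and (ii), all budgets are respected, except with negligible probability.

*Proof of (i).* Except with negligible probability, distinct substrings of $\mathbf x$ of equal length have distinct values at $\xi$. The marks of the nonconstant substrings of length $2^j$ are then $g$-wise independent, each with probability $1/(s2^j)$. By (4) and a union bound, we may assume that every interval of $\mathbf x$ with at least $4g^2s2^j$ distinct nonconstant substrings of length $2^j$ contains a marked one.

A block without its first symbol contains no marked string. Each block therefore has at most $4g^2s2^j+3\le5g^2s2^j$ distinct substrings of length $2^j$, for every $j\ge2$.

Consider the phrases of a block whose length lies in $[2^t,2^{t+1})$. To such a phrase, starting at position $a$, attach the $2^t$ windows of length $2^{t+2}$ that start at $a-2^t+1,\dots,a$. For all but five of these phrases, the windows lie inside the block. Each window contains its phrase, so it has no earlier occurrence in the block. The windows also have different starting positions, so they are distinct strings.

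There are thus at most $5+20g^2s$ such phrases. Summing over $0\le t\le L$ gives at most $g^3s$ phrases.

*Proof of (ii).* For each path $\omega$ counted in $P_K(\mathbf x)$, fix a decomposition (2). Let $Z(\omega)$ be the number of occurrences of marked strings, in $\mathbf x$ or in $\mathbf y$, that do not lie inside a single $\mathbf u_j$.

Marked strings are nonconstant, so each such occurrence crosses one of the $2K$ boundaries in (2). For each length $2^j$, at most $2K2^j$ windows of each sequence do so. Hence $\mathbb E Z(\omega)\le4KL/s$.

Average $Z(\omega)$ over the paths, in proportion to their weights. By Markov's inequality, this average is at most $s/8$ except with probability $32KL/s^2$. In that case the paths with $Z(\omega)\le s/4$ have total weight at least $P_K(\mathbf x)/2$.

Fix such a path. Call a cut *stable* if a marked occurrence that begins there lies inside some $\mathbf u_j$. The two sequences together have at most $Z(\omega)$ unstable cuts. Define a route that ends at the final node, as follows.

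- At a stable cut of $\mathbf x$, take the home node from which $\omega$ emits the next symbol.
- At an unstable cut, take the first node of $\omega$ at which exactly the symbols before the cut have been emitted.

If both ends of a block are stable cuts, they correspond to positions of $\mathbf y$ with no stable cut between them, and the second position is a cut of $\mathbf y$. The route then jumps at this block only if an unstable cut of $\mathbf y$ lies between the two positions. Every other block is the first one, the last one, or adjacent to an unstable cut of $\mathbf x$. The number of jumps is therefore at most $2Z(\omega)+2\le s$.

The paths that give a route $\theta$ have total weight at most $\prod_iP_{\theta_{i-1}\theta_i}(\mathbf x_i)$. For some $\theta^*\in\Theta$ this product is therefore at least $P_K(\mathbf x)/(2|\Theta|)$. By (5),

$$\lambda(\theta^*)\le(1-\epsilon)m+1+5Ls+N\log\frac1{1-2/n}\le(1-\epsilon)m+gs.$$

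*Proof of (iii).* Fix the cuts. Since $R_{a'b'}\le n^6\bar R$, we have $Q_{a'b'}\le(n^7+1)Q_{ab}$ for all nodes $a,b,a',b'$. Let $\mu_i\ge0$ be the least cost of row $i$ over all pairs of nodes. The excess $e_i(\theta)=\lambda_i(\theta)-\mu_i$ then lies in $[0,g]$. Put $e(\theta)=\sum_ie_i(\theta)$.

Apply (4) with $t=2gs$ and $\Lambda=g$, and take a union bound over $\Theta$ and $j$. Except with negligible probability,

$$\Big|\sum_{i\in S_j}e_i(\theta)-\rho_je(\theta)\Big|\le\frac{\rho_je(\theta)}g+\Delta\qquad\text{for all }\theta\in\Theta\text{ and all }j.$$

The route $\theta^j$ minimizes the excess on $S_j$. Comparing it with $\theta^*$ gives $e(\theta^j)\le(1+3/g)e(\theta^*)+3\Delta/\rho_j$. Adding $\sum_i\mu_i$, we get

$$\lambda(\theta^j)\le H'+3\Delta/\rho_j. \tag{9}$$

For $j=L$ this is the budget of stage 4.

Here $\theta^j$ is defined from the true rows in $S_j$, so it is independent of $S_{j+1}$ and of the seeds of the array codes. By (9), for $j\ge1$ the cost of $S_j$ under $\theta^{j-1}$ has conditional mean at most $\rho_jm+6\Delta$, because $H'\le m$. Every row costs at most $\ell+L\le2\ell$, so for $j=0$ the mean is at most $2\ell n\rho_0\le\ell$. By (4) with $t=g$ and $\Lambda=2\ell$, the cost is at most twice its mean plus $4g^2\ell$, except with negligible probability. This is at most $B_j$.

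*Conclusion.* By Proposition 1 and induction on $j$, the decoder recovers every sample and then all the rows. The probability of error is at most $32KL/s^2+1/n$. Since $s\ge m/(2g^{c_3})$ and $m\le n$, this is at most $(K+m)g^{O(1)}/m^2$.

We have $\sum_j\rho_j\le2/g$, and the seeds and $N$ take $sg^{O(1)}$ bits. The length of the message is therefore

$$(1+O(1/g))H'+O(m/g)+sg^{O(1)},$$

where the exponent does not depend on $c_3$. For large $c_3$ this is $(1-\epsilon)m+O(m/g)$, which is at most $m$ for large $C_0$. ∎

## Appendix D: Proof of Theorem 4

We have $P(\mathbf x)\ge2^{-m}$. By Theorem 3, it suffices to show that $P_K(\mathbf x)\ge P(\mathbf x)/2$ for some $K=O(m)$. In this appendix, constants may depend on $\beta$.

Run the channel on $\mathbf y$, and let $\mathbf X$ be its output. Let $I$ be the number of insertions, $S$ the number of flips (including flips of deleted symbols), and $D$ the number of runs of $\mathbf y$ that suffer a deletion.

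Make a zone of each inserted bit, each flipped symbol, and each symbol of $\mathbf y$ that directly follows an insertion. The last two kinds split the $D$ runs into at most $D+I+S$ pieces, and each piece is one zone. The path therefore has at most $3I+2S+D$ zones. We bound the three terms in turn.

*(i) Insertions.* Given everything except the values of the inserted bits, $\mathbf X=\mathbf x$ has probability at most $(1-\beta)^I$. Hence $\Pr[\mathbf X=\mathbf x,\ I>t]\le(1-\beta)^t$.

*(ii) Flips.* Given the insertions and deletions, $\mathbf x$ determines which surviving symbols were flipped. For $q\le1-\beta$ we have $\max(q,1-q)\le1-\beta q$. Averaging over the deletions gives

$$2^{-m}\le P(\mathbf x)\le\prod_j\big(1-(1-d)\beta q_{y_j}\big)\le\exp(-\beta^2\,\mathbb ES).$$

Thus $\mathbb ES=O(m)$. Since $S$ is a sum of independent indicators, $\mathbb E2^S\le\exp(\mathbb ES)$. We can therefore fix $t=O(m)$ such that both $\Pr[S>t]$ and $\Pr[\mathbf X=\mathbf x,\ I>t]$ are at most $2^{-m-4}$.

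*(iii) Deletions.* Assume $d>0$, since otherwise $D=0$. Put $w=\lfloor1/d\rfloor$, so that $1/2<wd\le1$. Divide $\mathbf y$ into chunks of $w$ symbols, the last possibly shorter. Let $M$ be the number of chunks in which a run ends.

The runs that lie within a single chunk have total length at most $wM$, and there are at most $M$ other runs. Hence $\mathbb ED\le2M$. It remains to bound $M$.

Discard the first chunk and the last two. In every third remaining chunk in which a run ends, choose a boundary between two runs, and take the $w$ symbols on each side of it. This gives at least $M/3-1$ disjoint windows of length $2w$.

Condition on all insertions and flips. The windows and the stretches between them then produce independent outputs. For each of these segments, define

$$\phi=\sum_{k\ge0}\ \max_{|\mathbf u|=k}\Pr[\text{the segment outputs }\mathbf u]\le1.$$

Once the output lengths of all segments are specified, $\mathbf x$ determines their outputs. The conditional probability of $\mathbf X=\mathbf x$ is therefore at most the product of the values $\phi$.

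Consider a window with no insertion or flip. It suffers exactly one deletion with probability $2wd(1-d)^{2w-1}$, and that deletion is equally likely to fall on either side of the boundary. Deletions in different runs give different strings. For this window,

$$\phi\le1-wd(1-d)^{2w-1}\le1-c,\qquad c=\tfrac12\beta^{2/(1-\beta)}.$$

If $I\le t$ and $S\le t$, all but $2t$ of the windows are of this kind. Consequently

$$\tfrac78\,2^{-m}\le\Pr[\mathbf X=\mathbf x,\ I\le t,\ S\le t]\le(1-c)^{M/3-1-2t}.$$

This gives $M=O(m)$. Since $D$ is also a sum of independent indicators, $\Pr[D>t']\le2^{-m-4}$ for some $t'=O(m)$.

The three exceptional events remove at most $3\cdot2^{-m-4}<P(\mathbf x)/2$ of the weight of $\mathbf x$. Hence $K=5t+t'$ has the required property. ∎
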